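\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Play}{\textsc{Play}}

\title{Oracle-Based Adversarial Contextual Bandits\\ Between the I.I.D.\ and Transductive Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an oracle-based algorithm for contextual bandits with non-adaptive adversarial costs and independent contexts drawn from known, time-varying distributions. This model contains both the i.i.d.\ and the transductive setting. Let $K$, $T$ and $N$ be the numbers of actions, rounds and policies. If the context distribution is constant on each of $S$ intervals, the regret is $\Ot(\sqrt{KT}\,S^{1/6}(\log N)^{5/6})$, whereas restarting the best i.i.d.\ algorithm costs a factor $\sqrt S$. If only $d$ distinct contexts can occur, the regret is $\Ot(\sqrt{KT}\,d^{1/8}(\log N)^{7/8})$. With no restriction on the distributions it is $\Ot(T^{4/7}K^{3/7}(\log N)^{6/7})$. The algorithm reuses each random playout over a long block of rounds, and it explores only inside a random subset of the intervals.
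\end{abstract}

\section{Introduction}

In a contextual bandit problem a learner repeatedly sees a context, picks one of $K$ actions, and observes the cost of that action alone. Its \emph{regret} after $T$ rounds compares its total cost with that of the best of $N$ policies. Exp4~\cite{ACFS} has regret $O(\sqrt{KT\log N})$ on every input, but it maintains a weight for each policy. \emph{Oracle-based} algorithms avoid this by accessing the policies only through an offline optimization oracle. They attain the same rate, up to logarithmic factors, when contexts and costs are jointly i.i.d.~\cite{DHK,AHK}. When both are adversarial, the oracle does not suffice for efficient learning~\cite{HK}.

Work on adversarial costs has therefore mostly used one of two assumptions. Either the contexts are i.i.d.\ from a distribution that the learner can sample, or their sequence is known in advance, which is the \emph{transductive} setting. The first bounds were of order $T^{3/4}$~\cite{RS,SKS}. Syrgkanis, Luo, Krishnamurthy and Schapire~\cite{SLKS} proved $O((KT)^{2/3}(\log N)^{1/3})$ under either assumption, and Banihashem et al.~\cite{BHSS} reduced this to $O(T^{2/3}(K\log N)^{1/3})$. For i.i.d.\ contexts, Buzaglo and Hazan~\cite{BuH} obtained $\Ot(T^{2/3})$ without sampling access, and Banihashem and Hajiaghayi~\cite{BH} obtained the near-optimal $\Ot(\sqrt{KT\log N})$ with it.

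The analysis of~\cite{BH} averages over the current context and needs the distribution to stay fixed. If the distribution is constant on each of $S$ intervals, restarting that algorithm gives $\Ot(\sqrt{SKT\log N})$. This is no better than $T^{2/3}$ once $S\ge T^{1/3}$, and the transductive setting has $S=T$.

In this paper we let each round have its own context distribution, which covers both settings of~\cite{SLKS}. We prove three regret bounds (Theorem~\ref{thm:main}):
\begin{enumerate}
\item[(a)] $\Ot(\sqrt{KT}\,S^{1/6}(\log N)^{5/6})$ if the distribution is constant on each of $S$ known intervals;
\item[(b)] $\Ot(\sqrt{KT}\,d^{1/8}(\log N)^{7/8})$ if the contexts lie in a known set of size $d$;
\item[(c)] $\Ot(T^{4/7}K^{3/7}(\log N)^{6/7})$ for arbitrary distributions.
\end{enumerate}
In terms of $T$, the third bound is always below $T^{2/3}$. The first is smaller still for $S<T^{3/7}$, and the second for $d<T^{4/7}$. All three apply to transductive sequences, where $S$ counts runs of equal contexts and $d$ counts distinct contexts. We know of no published oracle-based bound that achieves any of them.

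Our starting point is the random playout of~\cite{RSS,RS,SLKS}, which perturbs the policies' scores by imaginary future rewards. We make three changes. First, the playout is heavy-tailed and is drawn once for a whole block of rounds. Its expected gain then pays for exploring each context at a rate inversely proportional to the lead of the best action there. Second, exploration is done by \emph{scouts}, which are themselves no-regret learners and so cost less than uniform play. Their estimates are handed on once per block of a halving recursion. Third, the scouts visit only a random subset of the intervals. A scout must start afresh in each interval it visits, so visiting few of them is what yields $S^{1/6}$. In the remaining intervals the learner plays so as to collect, in expectation, the reward that a visit would have measured.

Several ingredients are borrowed. Inverse-gap exploration appears in~\cite{AL,FR}, and~\cite{BuH} relates the stability of perturbed leaders to the disagreement among near-leaders. Perturbations with tail index two are used for multi-armed bandits in~\cite{LHIO} and the work cited there. Our estimator combines geometric resampling~\cite{NB}, logarithmic smoothing~\cite{SAAC} and the variance bonus of Exp3.P~\cite{ACFS}. Lemma~\ref{lem:anchor} is in the spirit of phased aggression~\cite{EKMW}; see~\cite{Lat} for such trade-offs in bandits. Bound (a) calls the algorithm of~\cite{BH} as a subroutine, while (b) and (c) are proved from scratch.

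\section{Model and Preliminaries}

\paragraph{Basic notation.} Let $[K]=\{1,\dots,K\}$ and assume $K,N,T\ge2$. Put $L=\ln(NT)$ and $J=\lceil\log_2(T+1)\rceil$. The notation $\Ot$ hides powers of $\log(KT)$ but not of $\log N$, and $C$ denotes absolute constants. All functions are assumed measurable.

\paragraph{Contextual online learning.} The contexts $x_t\in\X$ are independent, with $x_t\sim D_t$. The learner can sample from any $D_t$ at any time. It also knows a partition of $[T]$ into $S$ intervals, called \emph{segments}, on each of which $D_t$ is constant. The i.i.d.\ setting is the case $S=1$, and in the transductive setting every $D_t$ is a point mass.

Before play, the adversary fixes cost functions $c_t:\X\times[K]\to[0,1]$. In round $t$ the learner sees $x_t$, plays $\hat y_t$, and observes $c_t(x_t,\hat y_t)$. For a class $\Pi$ of $N$ policies $\pi:\X\to[K]$, the regret is
\[
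\Reg=\sum_{t=1}^Tc_t(x_t,\hat y_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(x_t,\pi(x_t)).
\]
We work with rewards $r_t=1-c_t$ and write $\bar r_t(\pi)=\E\,r_t(x_t,\pi(x_t))$. Hoeffding's maximal inequality gives
\begin{equation}\label{eq:pseudo}
\E\,\Reg\le\max_{\pi\in\Pi}\sum_t\bar r_t(\pi)-\E\sum_tr_t(x_t,\hat y_t)+\sqrt{TL}.
\end{equation}

\paragraph{Optimization value oracle.} A \emph{score} is a function $F(\pi)=\sum_iv_i(\pi(x'_i))$ given by a finite list of contexts $x'_i$ and vectors $v_i\in\mathbb R^K$. As in~\cite{SLKS}, the oracle returns only the number $\max F=\max_{\pi\in\Pi}F(\pi)$.

For a context $x$, consider the $K$ values $\max\{F(\pi):\pi(x)=y\}$, where an empty maximum is $-\infty$. The \emph{best action} $f(x)$ is the smallest $y$ attaining the largest value. The \emph{gap} $g(x)\in[0,\infty]$ is the largest value minus the second largest. A policy with $\pi(x)\ne f(x)$ has $F(\pi)\le\max F-g(x)$. If $g(x)<\infty$, then two policies that differ at $x$ have scores $\max F$ and $\max F-g(x)$.

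\subsection{Base learners}

Our algorithm passes subsets of the rounds to simpler learners. A \emph{stream} consists of an interval of rounds, a set $\X'\subseteq\X$, and known probabilities $p_t$ that are constant on each segment. Round $t$ is \emph{offered} to the learner if $x_t\in\X'$ and an independent coin of bias $p_t$ lands heads. Let $\mu_t=p_tD_t(\cdot\cap\X')$. The \emph{size} of the stream is $\sum_t\mu_t(\X)$, the expected number of offered rounds.

The rewards on a stream may be adaptive. They are random functions $h_t:\X\times[K]\to[0,1]$ such that, given the past, $h_t$ is independent of $x_t$, the coin, and the learner's fresh randomness. The \emph{regret against a fixed $\pi$} is the expected sum of $h_t(x_t,\pi(x_t))-h_t(x_t,\hat y_t)$ over offered rounds. Any bound on it also holds up to a stopping time, since the rewards can be set to zero afterwards.

Each learner below has a state and a randomized decision rule. We may \emph{consult} the learner by running its rule without changing its state.

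\begin{lemma}\label{lem:base}
Given a stream of size at most $n$, there are oracle-based learners whose regret against every $\pi\in\Pi$ is at most
\begin{enumerate}
\item[(a)] $A_0\sum_s\sqrt{n_s}$, where $A_0=C\sqrt{KL}\log(KT)$ and $n_s$ is the part of the size in segment $s$;
\item[(b)] $4(L(d+L))^{1/4}\sqrt{Kn}$, if all contexts lie in a known set of size $d$;
\item[(c)] $3(KL)^{1/3}n^{2/3}$.
\end{enumerate}
\end{lemma}

The next lemma makes a learner nearly as good as a given rule $f$, at the price of a prescribed regret $u$ against policies that deviate from $f$.

\begin{lemma}[Anchoring]\label{lem:anchor}
Fix a stream of size at most $n$, an \emph{anchor} $f:\X\to[K]$ and a \emph{budget} $u>0$. Let $A\ge1$ and $\beta\in\{1/2,2/3\}$. Suppose that whenever we drop initial rounds and multiply all $p_t$ by some $\alpha\le1$, the resulting stream has a learner with regret at most $A(\alpha n)^\beta$. Then some learner has regret against every $\pi\in\Pi$ at most
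\[
u\cdot\one{\pi\ne f\text{ somewhere on }\X'}+CA\,(An/u)^{\beta/(1-\beta)}.
\]
\end{lemma}

The last term is $CA^2n/u$ for $\beta=1/2$ and $CA^3(n/u)^2$ for $\beta=2/3$. Both lemmas are proved in the supplementary material.

\section{A Recursive Contextual Bandit Algorithm}\label{sec:alg}

The algorithm has three versions, one for each part of Lemma~\ref{lem:base}, with parameters
\begin{equation}\label{eq:tuning}
\text{(a)}\ \ \phi=(L/S)^{1/3},\ \kappa=0;\qquad
\text{(b)}\ \ \phi=\Big(\frac{L}{d+L}\Big)^{1/4},\ \kappa=0;\qquad
\text{(c)}\ \ \phi=\Big(\frac{KL^2}{T}\Big)^{1/7},\ \kappa=\phi^3.
\end{equation}
We assume $S\ge L$ in (a) and $T\ge KL^2$ in (c), so that $\phi\le1$. In (b) and (c) every round is treated as its own segment. In all versions,
\[
\delta=\frac1{600J},\qquad\lambda=1-300\delta,\qquad\Lambda=C_0KL\log^2(KT),\qquad\sigma_0=\frac{2\sqrt\Lambda}{\delta},
\]
where $C_0$ is a large enough absolute constant.

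\paragraph{Blocks and marks.} Place the segments, in order, at the first leaves of a complete binary tree of depth $J$, and leave the other leaves empty. A \emph{block} $I$ is a node of the tree, identified with the rounds below it. Its children $I_1,I_2$ are its \emph{halves}. Let $1/\theta_t$ be the number of blocks that contain round $t$ in their first half. The last leaf is empty, so $1/J\le\theta_t\le1$.

Each segment is \emph{marked} independently with probability $\phi$. Its leaf plays all rounds of an unmarked segment. Each round $t$ of a marked segment is played by the scout of a block chosen uniformly among those $1/\theta_t$ blocks.

For $t\in I$, let $j_t(I)$ count how many of these blocks lie in the subtree of $I$, including $I$ itself. Define
\[
\omega_t(I)=1-\phi+\phi\theta_tj_t(I),\qquad V_I(\pi)=\sum_{t\in I\text{ marked}}\omega_t(I)\,\bar r_t(\pi).
\]
We have $\omega_t=1$ at the root and $\omega_t=1-\phi$ at a leaf. Moreover,
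\begin{equation}\label{eq:split}
V_I=V_{I_1}+V_{I_2}+\phi U,\qquad\text{where }U(\pi)=\sum_{t\in I_1\text{ marked}}\theta_t\,\bar r_t(\pi).
\end{equation}

\paragraph{The relaxation.} For a set $R$ of rounds, the \emph{playout} is the random score
\[
\xi_R(\pi)=\sum_{t\in R}Z_t\,\epsilon_t(\pi(x'_t)).
\]
Here $x'_t\sim D_t$, the vector $\epsilon_t$ is uniform on $\{-1,1\}^K$, and $\Pr[Z_t>z]=z^{-2}$ for $z\ge1$. All these variables are fresh and independent. For a block $I$, let $I'$ be the set of its rounds that are marked in a fresh, independent marking. Put
\[
\Psi(R,F,\sigma)=\E\max(F+\sigma\xi_R)-\max F,\qquad\Rel(I,F,\sigma)=\E\max(F+\sigma\xi_{I'}).
\]
By Jensen's inequality, $\Psi$ is nonnegative and nondecreasing in $R$. The following bound is proved in the supplementary material.

\begin{lemma}\label{lem:init}
$\Rel([T],0,\sigma)\le3\sigma\sqrt{\phi TL\ln(eT)}$.
\end{lemma}

\paragraph{Gap classes.} Fix a set $R$ of rounds, a score $F$ with best action $f$ and gap $g$, and $\sigma\ge\sqrt\Lambda/\delta$. For a power of two $\tau$, let $a(x)$ be the least power of two that is at least $\max\{g(x),\tau\}$, or $\infty$ if $g(x)=\infty$. Let $W=\sum_{t\in R}\E[1/a(x_t)]$. We choose $\tau$ so that
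\begin{equation}\label{eq:tau}
\max\{\sigma,\ 2\sigma^2W,\ \kappa|R|/\delta\}\le\tau\le\max\{2\sigma,\ 16\sigma^2W,\ 2\kappa|R|/\delta\}.
\end{equation}
The \emph{classes} are the sets $\X_a=\{x:a(x)=a\}$. Let $n_a=\sum_{t\in R}D_t(\X_a)$, and let $\hat n_a$ satisfy $n_a\le\hat n_a\le\min\{|R|,n_a+1/2\}$. Section~\ref{sec:eff} shows how to find $\tau$ and the $\hat n_a$. Put
\[
u_a=\delta a,\qquad w_a=\hat n_a/u_a,\qquad\chi_a(\pi)=\one{\pi\ne f\text{ somewhere on }\X_a}.
\]
A class is \emph{active} if $w_a>1$. Let $\bar u_a=u_a$ for active classes and $\bar u_a=n_a\le u_a$ for the others. The class $\X_\infty$ is inactive, and $\chi_\infty=0$ on $\Pi$.

\begin{lemma}\label{lem:classes}
At most $J$ classes are active, and each has $\kappa w_a\le1$. For every $\pi\in\Pi$,
\begin{equation}\label{eq:deficit}
\sum_a\bar u_a\chi_a(\pi)\le\bar u_\tau+4\delta(\max F-F(\pi)).
\end{equation}
Furthermore,
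\begin{equation}\label{eq:pay}
2\bar u_\tau+\Lambda\sum_{a\text{ active}}w_a\le300\delta\,\Psi(R,F,\sigma)+4\kappa|R|.
\end{equation}
\end{lemma}

\begin{proof}
An active class has $1\le\delta\sigma\le u_a<T$, so there are at most $J$ of them. Also $\kappa w_a\le\kappa|R|/(\delta\tau)\le1$.

Suppose $a>\tau$ and $\chi_a(\pi)=1$. Then some $x\in\X_a$ has $a<2g(x)\le2(\max F-F(\pi))$. Distinct powers of two below a number sum to at most twice that number, which proves \eqref{eq:deficit}.

Next we show that $\Psi\ge\sigma^2W/8$. Condition on the contexts and the variables $Z_t$ of the playout, and fix $t$ with $g(x'_t)<\infty$. Average out the signs of all other rounds by Jensen's inequality, and keep only the two policies that define the gap at $x'_t$. The conditional mean of $\max(F+\sigma\xi_R)-\max F$ is then at least
\[
\tfrac14\big(2\sigma Z_t-g(x'_t)\big)^+.
\]
This is at least $a(x'_t)/4$ on the event $E_t=\{\sigma Z_t>a(x'_t)\}$.

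The events $E_t$ are independent. Since $a(x)\ge\sigma$, we have $\Pr[E_t\mid x'_t]=\sigma^2/a(x'_t)^2$, so $\sum_t\Pr[E_t]\le\sigma^2W/\tau\le1/2$. Summing over the disjoint events that exactly one $E_t$ occurs gives
\[
\Psi\ge\frac14\sum_{t\in R}\E\Big[\frac{\sigma^2}{a(x'_t)}\Big]\cdot\frac12=\frac{\sigma^2W}{8}.
\]

An active class has $\hat n_a>1$ and hence $\hat n_a\le2n_a$. Therefore $\Lambda\sum_{a\text{ active}}w_a\le2\Lambda W/\delta\le2\delta\sigma^2W$. For the same reason $\bar u_\tau\le\min\{\delta\tau,2\tau W\}$. If $\tau\le2\sigma$, this is at most $4\sigma W\le16\delta\sigma^2W$. Otherwise \eqref{eq:tau} gives $\delta\tau\le16\delta\sigma^2W+2\kappa|R|$. The left side of \eqref{eq:pay} is thus at most $34\delta\sigma^2W+4\kappa|R|\le272\delta\Psi+4\kappa|R|$.
\end{proof}

\paragraph{Scouts.} The scout of a block $I$ is given a score $F$ and a scale $\sigma$. It forms the classes for $(R,F,\sigma)$, where $R$ is the set of marked rounds of $I_1$. On an inactive class it plays $f(x_t)$. For an active class $a$ it sets
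\[
\eta=L/u_a,\qquad\gamma_0=2\eta J^2/\phi,\qquad\gamma=\min\{\gamma_0,1/K\},
\]
and it keeps an \emph{inner learner} for that class. In version (a) this is the learner of Lemma~\ref{lem:base}(a). In versions (b) and (c) it is the corresponding learner of Lemma~\ref{lem:base}, anchored at $f$ with size bound $\hat n_a$ and budget $u_a/(2\phi)$.

When the scout receives a round with $x_t\in\X_a$, it plays uniformly at random with probability $K\gamma$. Otherwise it offers the round to the inner learner and plays that learner's action. The resulting distribution satisfies $q_t(y\mid x)\ge\gamma$.

The scout then reruns this rule independently, consulting the state held before the round, until $\hat y_t$ appears again. Let $M_t$ be the number of reruns. If the inner learner was offered the round, it receives the reward
\[
\tfrac12\big(r_t(x_t,\hat y_t)+1-(1-\gamma)^{M_t}\big).
\]
In either case the scout adds to its estimate $z$, which is initially zero, the term
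\begin{equation}\label{eq:z}
\frac1\eta\ln\Big(1+\eta\,\frac{\omega_t(I_1)}{\theta_t}\,M_t\,r_t(x_t,\hat y_t)\Big)\one{\pi(x_t)=\hat y_t}.
\end{equation}

For a union $R$ of segments, let $b(R)=2\phi A_0\sqrt J\sum_{s\subseteq R}\sqrt{|s|}$ in version (a), and let $b(R)=0$ in the other versions.

\begin{lemma}\label{lem:scout}
Condition on the marks and suppose that $\max F=0$. Let $G$ be the total reward of the scout. For every $\pi^*\in\Pi$,
\begin{multline*}
\E\big[\phi G+z(\pi^*)-\max(4\delta F+z-V_{I_1})\big]\\
\ge(V_{I_1}+\phi U)(\pi^*)+4\delta F(\pi^*)-300\delta\,\Psi(R,F,\sigma)-4\kappa|R|-b(R).
\end{multline*}
\end{lemma}

\begin{proof}
Write $G^a,z^a,V^a,U^a$ for the parts of $G,z,V_{I_1},U$ that come from contexts in $\X_a$. The last three are defined for every function $\X\to[K]$, including $f$. Put
\[
Y_a=\phi G^a+z^a(\pi^*)-\max(z^a-V^a-\bar u_a\chi_a).
\]

\emph{Inactive classes.} Here $z^a=0$ and $\E G^a=U^a(f)$. The weights $\omega_t(I_1)+\phi\theta_t$ are at most one, so passing from $f$ to $\pi$ changes each of $V^a$ and $V^a+\phi U^a$ by at most $n_a\chi_a(\pi)$. Hence
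\begin{equation}\label{eq:inactive}
\E Y_a\ge(V^a+\phi U^a)(f)\ge(V^a+\phi U^a)(\pi^*)-\bar u_a\chi_a(\pi^*).
\end{equation}

\emph{Active classes: the estimate is not too large.} Draw the random seeds of the reruns before $x_t$ arrives. They define $M_t(x,y)$ for all $x,y$. It is geometric with parameter $q=q_t(y\mid x)$ and independent of the action actually played. Thus $\E M_t(x,y)=1/q$ and $\E M_t(x,y)^2\le2/q^2$.

Fix any $\pi:\X\to[K]$ and $t\in R$. Given the past, round $t$ multiplies $e^{\eta z^a(\pi)}$ by a factor with mean
\[
1+\eta\,\omega_t(I_1)\int_{\X_a}r_t(x,\pi(x))\,dD_t(x).
\]
Therefore $\E e^{\eta(z^a-V^a)(\pi)}\le1$. All policies with $\chi_a=0$ give the same value of $z^a-V^a$ as $f$. Jensen's inequality and $u_a<T$ now yield
\begin{equation}\label{eq:upper}
\E\max(z^a-V^a-u_a\chi_a)\le\frac1\eta\ln\big(1+Ne^{-\eta u_a}\big)\le\frac{u_a}{LT}\le1.
\end{equation}

\emph{Active classes: the scout pays for the bias.} Let $Q$ be the expected sum of $1/q_t(\pi^*(x_t)\mid x_t)$ over the scout's rounds in class $a$. Apply $\ln(1+v)\ge v-v^2/2$ and $\theta_t\ge1/J$ to \eqref{eq:z}. This gives
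\begin{equation}\label{eq:bias}
\E z^a(\pi^*)\ge V^a(\pi^*)-\eta J^2Q=V^a(\pi^*)-\phi\gamma_0Q/2.
\end{equation}

The bonus $1-(1-\gamma)^{M_t(x,y)}$ has mean $\gamma/(q+\gamma-q\gamma)$, which lies between $\gamma/(2q)$ and $\gamma/q$. In particular, the bonus of the played action has mean at most $K\gamma$.

The inner learner faces a stream with $p_t=(1-K\gamma)\theta_t$ on $R$. Its rewards are allowed, because the seeds are independent of the current round. Let $\rho_a$ be the bound on its regret against $\pi^*$. Uniform play occupies at most $K\gamma n_a$ rounds in expectation. Undoing the factor $1/2$ in the inner rewards, we obtain
\[
\E G^a\ge U^a(\pi^*)+\gamma Q/2-2\rho_a-3K\gamma n_a.
\]
Multiply this by $\phi$ and add \eqref{eq:bias}. If $\gamma=\gamma_0$, the terms in $Q$ cancel. Otherwise $q_t=1/K$ and $Q\le Kn_a$. In both cases the loss apart from $2\phi\rho_a$ is at most $\frac72\phi K\gamma_0n_a\le7KLJ^2w_a$. With \eqref{eq:upper} and $w_a>1$ we get
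\begin{equation}\label{eq:active}
\E Y_a\ge(V^a+\phi U^a)(\pi^*)-2\phi\rho_a-8KLJ^2w_a.
\end{equation}

\emph{The inner regret.} In version (a), Lemma~\ref{lem:base} and the Cauchy--Schwarz inequality over at most $J$ classes give $\sum_a2\phi\rho_a\le b(R)$. In the other versions Lemma~\ref{lem:anchor} applies with $n/u=2\phi w_a$. It bounds $2\phi\rho_a-u_a\chi_a(\pi^*)$ by
\[
CK\sqrt{L(d+L)}\,\phi^2w_a=CKLw_a\quad\text{in (b)},\qquad CKL\phi^3w_a^2\le CKLw_a\quad\text{in (c)}.
\]
Summing \eqref{eq:inactive} and \eqref{eq:active} therefore gives, for large enough $C_0$,
\[
\sum_a\E Y_a\ge(V_{I_1}+\phi U)(\pi^*)-\sum_a\bar u_a\chi_a(\pi^*)-\Lambda\sum_{a\text{ active}}w_a-b(R).
\]
By \eqref{eq:deficit}, $\max(4\delta F+z-V_{I_1})\le\bar u_\tau+\sum_a\max(z^a-V^a-\bar u_a\chi_a)$. Apply \eqref{eq:deficit} once more to $\pi^*$, and finish with \eqref{eq:pay}.
\end{proof}

The learner draws the marks, assigns the marked rounds to scouts, and calls $\Play([T],0,\sigma_0)$ from Algorithm~\ref{alg:play} at the root. Every call has $\sigma\ge\lambda^J\sigma_0\ge\sqrt\Lambda/\delta$, as the gap classes require. In versions (b) and (c) a leaf has at most one round, so none of its classes is active.

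\begin{algorithm}[t]
\caption{$\Play(I,F,\sigma)$}\label{alg:play}
\begin{algorithmic}
\IF{$I$ is a leaf}
\STATE If $I$ is marked, return. Otherwise form the classes for $(I,F,\sigma)$.
\STATE On each active class follow the learner of Lemma~\ref{lem:base}(a), anchored at $f$ with size bound $\hat n_a$ and budget $u_a$. On all other contexts play $f(x_t)$.
\ELSE
\STATE Start the scout of $I$ with score $F$ and scale $\sigma$.
\STATE Draw one playout $\xi=\xi_{I_2'}$.
\STATE Alongside the scout, run $\Play(I_1,\ \lambda(F+\sigma\xi),\ \lambda\sigma)$.
\STATE With the scout's final estimate $z$, run $\Play(I_2,\ (\lambda+4\delta)F+z,\ \lambda\sigma)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
With the parameters \eqref{eq:tuning}, the expected regret of the three versions of Algorithm~\ref{alg:play} is
\[
\text{(a)}\ \ \Ot\big(\sqrt{KT}\,S^{1/6}L^{5/6}\big),\qquad
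\text{(b)}\ \ \Ot\big(\sqrt{KT}\,(d+L)^{1/8}L^{7/8}\big),\qquad
\text{(c)}\ \ \Ot\big(T^{4/7}(KL^2)^{3/7}\big).
\]
\end{theorem}

The side conditions lose nothing. If $S<L$, the learner of Lemma~\ref{lem:base}(a) alone satisfies (a). If $T<KL^2$, then (c) exceeds $T$. In (b) we may identify policies that agree on all $d$ contexts, and then $L=\Ot(d)$.

\begin{proof}
Let $G_I$ be the reward collected by the scouts and leaves in the subtree of $I$. Put $e(I)=4\kappa\phi|I|+\phi b(I)$, which is additive over halves. We prove the following admissibility inequality by induction on the height $j$ of $I$. For every fixed input $(F,\sigma)$ with $\sigma\ge\lambda^{-j}\sqrt\Lambda/\delta$,
\begin{equation}\label{eq:adm}
\phi\,\E G_I\ge\E\max(F+V_I)-\Rel(I,F,\sigma)-(j+1)e(I).
\end{equation}
The expectations include the marks of $I$. Adding a constant to $F$ changes neither the algorithm nor \eqref{eq:adm}, so we assume $\max F=0$.

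\paragraph{Leaf condition.} Suppose that $I$ is unmarked. Against a policy $\pi$, an inactive class costs at most $n_a\chi_a(\pi)$. By Lemma~\ref{lem:anchor}, an active class costs at most $u_a\chi_a(\pi)+CA_0^2w_a\le u_a\chi_a(\pi)+\Lambda w_a$. Lemma~\ref{lem:classes} thus gives
\[
\E[G_I\mid\text{unmarked}]\ge\sum_{t\in I}\bar r_t(\pi)+F(\pi)-\Psi(I,F,\sigma)-4\kappa|I|.
\]
The last three terms are nonpositive, so multiplying by $\phi(1-\phi)$ yields
\[
\phi\,\E G_I\ge\phi\max_{\pi}\Big(F(\pi)+(1-\phi)\sum_{t\in I}\bar r_t(\pi)\Big)-\phi\Psi(I,F,\sigma)-e(I).
\]
The first term on the right equals $\E\max(F+V_I)$, and $\phi\Psi(I,F,\sigma)=\Rel(I,F,\sigma)$. This proves \eqref{eq:adm} for a leaf.

\paragraph{Block condition.} The input of each recursive call is independent of the marks, contexts and assignments of its own block. Indeed, the playout uses fresh marks and contexts, and $z$ depends only on $I_1$. The reward functions are fixed in advance. We may therefore condition on the input and apply the induction hypothesis.

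Write $\xi$ for a playout $\xi_{I_2'}$ independent of everything else. Averaging the hypothesis for the first half over its input gives
\begin{equation}\label{eq:first}
\phi\,\E G_{I_1}\ge\E\max(\lambda F+\lambda\sigma\xi+V_{I_1})-\lambda\Rel(I,F,\sigma)-je(I_1).
\end{equation}
Let $\pi^*$ maximize $F+V_I$. It is a function of the marks only. For the second half,
\begin{equation}\label{eq:second}
\phi\,\E G_{I_2}\ge\E\big[((\lambda+4\delta)F+z+V_{I_2})(\pi^*)\big]-\E\max\big((\lambda+4\delta)F+z+\lambda\sigma\xi\big)-je(I_2).
\end{equation}
The last maximum is at most
\[
\max(\lambda F+\lambda\sigma\xi+V_{I_1})+\max(4\delta F+z-V_{I_1}),
\]
and the first of these two terms cancels in expectation against \eqref{eq:first}.

Now add \eqref{eq:first}, \eqref{eq:second} and Lemma~\ref{lem:scout}, the latter averaged over the marks. The real and the fresh marks have the same law, so $\E\Psi(R,F,\sigma)\le\Rel(I,F,\sigma)$. Also $\E[4\kappa|R|+b(R)]=e(I_1)\le e(I)$. Using \eqref{eq:split}, we obtain
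\[
\phi\,\E G_I\ge\E\big[((\lambda+8\delta)F+V_I)(\pi^*)\big]-(\lambda+300\delta)\Rel(I,F,\sigma)-(j+1)e(I).
\]
Since $F\le0$ and $\lambda+8\delta\le\lambda+300\delta=1$, this proves \eqref{eq:adm}.

\paragraph{Regret bound.} At the root, $\E\max V_{[T]}\ge\phi\max_\pi\sum_t\bar r_t(\pi)$. Divide \eqref{eq:adm} by $\phi$, and apply \eqref{eq:pseudo} and Lemma~\ref{lem:init}:
\[
\E\,\Reg\le\sqrt{TL}+3\sigma_0\sqrt{TL\ln(eT)/\phi}+(J+1)\big(4\kappa T+b([T])\big)
=\Ot\big(L\sqrt{KT/\phi}+\kappa T+b([T])\big).
\]
In version (a), $b([T])\le2\phi A_0\sqrt{JST}=\Ot(\phi\sqrt{SKTL})$. Substituting \eqref{eq:tuning} gives the three bounds.
\end{proof}

\section{Computational Efficiency}\label{sec:eff}

It remains to implement the algorithm with the value oracle and samples from the $D_t$.

\begin{lemma}
Algorithm~\ref{alg:play} can be implemented with an expected number of oracle calls, samples and real arithmetic operations that is polynomial in $K$, $T$ and $\log N$, and also in $d$ for version (b). The implementation adds at most one to the expected regret.
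\end{lemma}

\begin{proof}
The score passed to a block combines at most $J$ playouts and estimates, so it has $O(TJ)$ terms.

To find $f(x)$ and $g(x)$, let $B=\sum_i\|v_i\|_\infty$ and query $F+(2B+1)\one{\pi(x)=y}$ for each $y$. If some policy plays $y$ at $x$, the answer exceeds $B$ and reveals $\max\{F(\pi):\pi(x)=y\}$. Otherwise the answer is at most $B$. Thus $K$ calls determine the best action and the class of $x$.

Write $W(\tau)$ for the value of $W$ at a candidate $\tau$. Both $\tau W(\tau)$ and $n_a$ are means of sums of at most $T$ independent variables in $[0,1]$. By Hoeffding's inequality, $O(T\log T)$ simulated context sequences per estimate give
\[
W(\tau)\le\widehat W(\tau)\le\min\{W(\tau)+1/(4\tau),\,T/\tau\}
\]
and valid numbers $\hat n_a$. The total failure probability over all blocks is at most $1/T$. Classes with $u_a\ge T$ are inactive and need no estimate.

Let $\tau$ be the least power of two with $\tau\ge\max\{\sigma,\kappa|R|/\delta\}$ and $\tau\ge2\sigma^2\widehat W(\tau)$. The search examines $O(J)$ candidates, and the lower bound in \eqref{eq:tau} holds. If $\tau$ is the first candidate, so does the upper bound. Otherwise $\tau/2\ge\sigma$ was rejected, and
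\[
\tau/2<2\sigma^2W(\tau/2)+\sigma^2/\tau\le4\sigma^2W(\tau)+\tau/4,
\]
which gives $\tau<16\sigma^2W(\tau)$.

Theorem~\ref{thm:main} applies to the idealized algorithm that corrects every failed estimate. The real algorithm coincides with it with probability at least $1-1/T$, so their expected regrets differ by at most one.

Each base learner takes polynomial expected time per consultation. Geometric resampling uses at most $\sum_yq(y)/q(y)=K$ consultations in expectation. The learner of Lemma~\ref{lem:base}(a) needs samples from $D_t$ conditioned on a class $\X_a$, and rejection sampling spends $1/D_t(\X_a)$ draws on each in expectation. That learner is used in round $t$ only if $x_t\in\X_a$, which cancels this factor.
\end{proof}

\section{Discussion}

We have given one algorithm for independent contexts whose regret, as a function of $T$, is $\Ot(\min\{\sqrt T S^{1/6},\sqrt T d^{1/8},T^{4/7}\})$ when the best version is chosen. For $S=1$ this only recovers the rate of~\cite{BH}.

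We do not obtain $\sqrt T$ regret for all transductive sequences, and we prove no lower bounds. Our dependence on $\log N$ is also worse than that of Exp4. For example, bound (c) improves on $T^{2/3}(K\log N)^{1/3}$ only when $T\ge K(\log N)^{11/2}$, up to logarithmic factors. We use polynomially many oracle calls, rather than the $K+1$ per round of~\cite{SLKS}.

The proof relies on the adversary being non-adaptive, since the rewards in a block must not depend on its marks or on the playout it reuses. It also relies on knowing which distribution belongs to which round. It would be interesting to know whether the second requirement can be dropped.

\newpage
\appendix
\begin{center}
\bf\Large Supplementary material
\end{center}

\section{Supplementary Lemmas}

\subsection{Proof of Lemma~\ref{lem:base}}

\paragraph{Part (a).} We use the one-round guarantee of Banihashem and Hajiaghayi. It consists of Theorems 2 and 11 of~\cite{BH}, together with the two bounds on their potential in the proof of their Lemma~4.

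\begin{fact}[\cite{BH}]
Let $m\ge1$, and let $D$ be a context distribution that can be sampled. There are a number $\rho_m=O(\sqrt{Km\log(2N)}\log(2Km))$, a potential $\Phi$ on scores with $\Phi(0)\le\rho_m$ and $\Phi(F)\ge\max F$, and a learner with the following behavior.

The learner starts from $F=0$. Given a context $x$, it computes a random distribution $q$ of full support, using $\mathrm{poly}(m,K,\log N)$ oracle calls, samples and operations. It plays $y\sim q$, observes the cost $c(x,y)$, and moves to the score
\[
F^+(\pi)=F(\pi)-\frac{c(x,y)}{q(y)}\one{\pi(x)=y}.
\]
In each of the first $m$ rounds, for every history and every current cost function $c:\X\times[K]\to[0,1]$,
\[
\E\big[c(x,y)+\Phi(F^+)\big]\le\Phi(F)+\rho_m/m,
\]
where $x\sim D$.
\end{fact}

Within a segment, the context of an offered round has the fixed law $D_t(\cdot\mid\X')$ and is independent of $h_t$ given the past. Apply the Fact with $c=1-h_t$ in each offered round. The expected final value of $F(\pi)$ is minus the expected cost of $\pi$. Telescoping therefore bounds the regret over at most $m$ offered rounds by $2\rho_m$.

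In each segment $s$, run copies with $m=1,2,4,\dots$ in succession. The copy with $m=2^i$ is used only if at least $2^i$ rounds of $s$ are offered. By Markov's inequality this has probability at most $\min\{1,n_s2^{-i}\}$. The regret in the segment is thus at most
\[
\sum_{i:\,2^i\le T}2\rho_{2^i}\min\{1,n_s2^{-i}\}\le C\sqrt{KLn_s}\log(KT).
\]

\paragraph{Part (b).} We use the Laplace-perturbed leader of~\cite{SKS} with geometric resampling~\cite{NB}. Let $\nu(\pi)=\sum_x\nu(x,\pi(x))$, where the sum runs over the $d$ contexts and the $\nu(x,y)$ are independent Laplace variables of scale $\varsigma$.

The learner keeps a score $F$, initially zero. It draws a fresh $\nu$ and plays the best action $y$ at $x_t$ for $F+\nu$. Call the law of this action $q$. It then resamples to obtain a geometric variable $M$ with mean $1/q(y)$, and subtracts $v\,\one{\pi(x_t)=y}$ from $F$, where $v=(1-h_t(x_t,y))M$. Every action played by some policy has $q>0$, so these cost estimates are unbiased for every policy.

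Let $P=\E_\nu\max(F+\nu)$. Subtracting $v'\one{\pi(x_t)=y}$ amounts to shifting $\nu(x_t,y)$, which changes its density by a factor of at least $e^{-v'/\varsigma}\ge1-v'/\varsigma$. After this shift, $y$ is therefore the best action with probability at least $q(y)(1-v'/\varsigma)$. That probability is minus the derivative of $P$ in $v'$. So the update changes $P$ by at most
\[
-q(y)\big(v-v^2/(2\varsigma)\big).
\]
Average over $y$ and $M$, using $\E M^2\le2/q(y)^2$. The expected change is at most $K/\varsigma$ minus the learner's expected cost. Since $P\ge F(\pi)$, the regret is at most $\E\max\nu+Kn/\varsigma$.

For $\eta^2\varsigma^2\le1/2$ we have $\E e^{\eta\nu(\pi)}\le e^{2\eta^2\varsigma^2d}$. Taking $\eta^2\varsigma^2=L/(2(d+L))$ gives
\[
\E\max\nu\le L/\eta+2\eta\varsigma^2d\le3\varsigma\sqrt{L(d+L)}.
\]
Optimizing $\varsigma$ proves the claim.

\paragraph{Part (c).} This adapts the relaxation of~\cite{SLKS}, with the single-coordinate playout of~\cite{BHSS}. If $n<KL$, any rule has regret at most $n\le(KLn^2)^{1/3}$. Otherwise put $\gamma=(L/(K^2n))^{1/3}\le1/K$ and $m_t=\mu_t(\X)$.

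Define independent random scores $\zeta_t$ as follows. Simulate round $t$ of the stream. If it is offered with context $x'$, then for each $y$ let $\zeta_t(\pi)=\gamma^{-1}\one{\pi(x')=y}$ with probability $\gamma$, these $K$ events being exclusive. In all other cases let $\zeta_t=0$. Then $\E\zeta_t(\pi)=m_t$ and $\E\zeta_t(\pi)^2=m_t/\gamma$.

The learner keeps a score $F$, initially zero. In round $t$ it draws $Q=F+\sum_{t'>t}(\zeta_{t'}-m_{t'})$ afresh; the constants $m_{t'}$ do not affect its decision. With probability $1-K\gamma$ it plays the best action $y^\circ(x_t)$ for $Q$. Otherwise it plays a uniform action $y$ and adds $\gamma^{-1}h_t(x_t,y)\one{\pi(x_t)=y}$ to $F$.

Let $P_t=\E_\zeta\max(Q+\zeta_t-m_t)$, and put
\[
\psi(x,y)=\max\big(Q+\gamma^{-1}\one{\pi(x)=y}\big)-\max Q\ge0.
\]
Since $\gamma\psi(x,y^\circ(x))=1$,
\[
P_t=\E_Q\Big[\max Q+\int\gamma\sum_{y\ne y^\circ(x)}\psi(x,y)\,d\mu_t(x)\Big].
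\]
By convexity, an update at $(x,y)$ increases $\max Q$ by at most $h_t(x,y)\psi(x,y)$. Given the past and $h_t$, it follows that
\[
\E P_{t+1}\le\E_Q\Big[\max Q+\int\gamma\sum_yh_t(x,y)\psi(x,y)\,d\mu_t(x)\Big]\le P_t+\E_Q\int h_t(x,y^\circ(x))\,d\mu_t(x).
\]
The last term exceeds the learner's expected reward by at most $K\gamma m_t$. The final potential is $\max F\ge F(\pi)$, and $F(\pi)$ is unbiased. Hence the regret is at most $K\gamma n+\E\max\sum_t(\zeta_t-m_t)$.

Take $\eta=\sqrt{L\gamma/n}$, which is at most $\gamma$ because $n\ge KL$. Then $\E e^{\eta(\zeta_t(\pi)-m_t)}\le e^{\eta^2m_t/\gamma}$. The expected maximum is therefore at most $L/\eta+\eta n/\gamma=2(KLn^2)^{1/3}$. Finally, $K\gamma n=(KLn^2)^{1/3}$. \qed

\subsection{Proof of Lemma~\ref{lem:anchor}}

If $n\le u$, always play $f$. Otherwise define
\[
\alpha_j=\frac{2^j}{n}\Big(\frac{75An}{u}\Big)^{1/(1-\beta)},\qquad\rho_j=A(\alpha_jn)^\beta,\qquad B_j=12\rho_j\qquad(j\ge0).
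\]
Then $\rho_0=A(75An/u)^{\beta/(1-\beta)}$ and $\rho_0/\alpha_0=u/75$. Also $\rho_j\ge1$, $\rho_j^2\ge\alpha_jn$ and $\rho_{j+1}\le2\rho_j$.

The learner works in epochs $j=0,1,\dots$, each with a new base learner. The first epoch with $\alpha_j>1/3$ is final. In it the base learner takes all remaining rounds, with regret at most $An^\beta\le3\rho_j$.

In an earlier epoch the learner keeps a counter $P$, initially zero. In each offered round it does one of the following.
\begin{itemize}
\item With probability $\alpha_j$, it offers the round to the base learner, plays its action, and adds the reward to $P$.
\item With probability $\alpha_j$, it plays $f$ and subtracts the reward from $P$.
\item With probability $\alpha_jP^+/B_j$, it consults the base learner and plays its action.
\item Otherwise it plays $f$.
\end{itemize}
The epoch \emph{succeeds}, and the next one begins, when $P\ge B_j$.

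Condition on the start of a non-final epoch. Let $p$ be the expected final value of $P$, so that $p\le B_j+1$. Given the past and $h_t$, let $v_t^f$, $v_t^\pi$ and $v_t^{\rm base}$ be the expected rewards under $\mu_t$ of $f$, of $\pi$ and of the base learner's rule. The increment $\Delta P$ has mean $\alpha_j(v_t^{\rm base}-v_t^f)$. With sums taken over the epoch, the base learner's guarantee therefore gives
\begin{equation}\label{eq:adv}
\E\sum_t(v_t^\pi-v_t^f)\le(\rho_j+p)/\alpha_j.
\end{equation}

The learner's expected reward in the epoch exceeds that of $f$ by $\E\sum_t(1+P^+/B_j)\Delta P$. The function $(P^+)^2/(2B_j)$ has derivative $P^+/B_j$, which is $1/B_j$-Lipschitz. Moreover $\E\sum_t(\Delta P)^2\le2\alpha_jn$. This excess is thus at least
\begin{equation}\label{eq:profit}
p+\frac{B_j}2\Pr[\text{success}]-\frac{\alpha_jn}{B_j}\ge p+3\rho_{j+1}\Pr[\text{success}]-\rho_j.
\end{equation}

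Suppose first that $\pi=f$ on $\X'$. Then \eqref{eq:adv} gives $p\ge-\rho_j$, so the regret in the epoch is at most $2\rho_j-3\rho_{j+1}\Pr[\text{success}]$. By backward induction, the regret from the start of epoch $j$ onward is at most $3\rho_j$. The total is at most $3\rho_0$.

For any other $\pi$, subtracting \eqref{eq:profit} from \eqref{eq:adv} bounds the regret in a non-final epoch by
\[
\frac{\rho_j}{\alpha_j}+\Big(\frac1{\alpha_j}-1\Big)p+\rho_j\le\frac{15\rho_j}{\alpha_j}.
\]
A final epoch with $j\ge1$ has $\alpha_j\le2/3$ and obeys the same bound. A final epoch with $j=0$ costs at most $3\rho_0$. Since $\rho_j/\alpha_j\le2^{-j/3}u/75$ and $\sum_j2^{-j/3}<5$, the total regret is at most $u+3\rho_0$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Condition on the set $I'$ of freshly marked rounds, on the contexts and on the $Z_t$. Each $\xi_{I'}(\pi)$ is then a weighted sum of independent signs, so the conditional mean of the maximum is at most $\sqrt{2\ln N\sum_{t\in I'}Z_t^2}$.

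Split each $Z_t$ at $\sqrt T$. We have $\E\min\{Z_t,\sqrt T\}^2=\ln(eT)$ and $\E(Z_t-\sqrt T)^+=T^{-1/2}$. Each round belongs to $I'$ with probability $\phi$. The triangle inequality and Jensen's inequality give
\[
\E\sqrt{\sum_{t\in I'}Z_t^2}\le\sqrt{\phi T\ln(eT)}+\phi\sqrt T\le2\sqrt{\phi T\ln(eT)}.
\]
Multiplying by $\sigma\sqrt{2\ln N}$ completes the proof. \qed

\end{document}
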